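\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\paCP}{$p\alpha$CCP}
\newcommand{\LB}{LB^{\#}}

\title{Asymptotically tight guarantees for the lifted lower bounds of the
$p$-$\alpha$-closest-center problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $p$-$\alpha$-closest-center problem asks for $p$ facilities that minimize the
largest sum of distances from a customer to its $\alpha$ nearest open facilities.
Gaar, Joosten and Sinnl proved that lifting two of its formulations leads to the
same lower bound $\LB$, and that $\LB$ can be computed in polynomial time for fixed
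$\alpha$. Their results do not say how far $\LB$ can be from the optimum.

We show that for metric distances the optimum is at most $3\LB$ if $\alpha=2$, at
most $4\LB$ for every $\alpha$, and at most $(3+24/(\alpha-1))\LB$ for every
$\alpha\ge2$. These guarantees already hold for a weaker, compact relaxation, which
we solve and round in polynomial time even if $\alpha$ is part of the input. In
that setting, computing $\LB$ itself turns out to be NP-hard. The best
approximation factor previously stated for the problem was, to our knowledge,
$12+\varepsilon$. For every $\alpha$, the optimum can equal $3\LB$, and no
efficiently computable lower bound has a guarantee below three unless P${}={}$NP.
Thus $\LB$ has the best possible worst-case ratio for the $p$-second-center
problem, and also in the limit $\alpha\to\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the \emph{$p$-center problem}, a set of $p$ facilities is judged by the longest
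trip of a customer to its nearest facility. If facilities can fail, the distances
to backup facilities matter too. The \emph{$p$-second-center problem} studied by
\citet{ristic} therefore adds up the distances to the two nearest facilities.
\citet{gjs} investigate the following generalization.

\begin{definition}[The $p$-$\alpha$-closest-center problem]
An instance of the \emph{$p$-$\alpha$-closest-center problem (\paCP)} consists of a
set $I$ of $n$ customers, a set $J$ of $m$ facilities, rational distances
$d_{ij}\ge0$ and integers $1\le\alpha\le p<m$. For $P\subseteq J$, let
$\delta_t(P,i)$ be the $t$-th smallest of the numbers $d_{ij}$ with $j\in P$, or
$\infty$ if $|P|<t$. Put
\[
d_\alpha(P,i)=\sum_{t=1}^{\alpha}\delta_t(P,i),\qquad
f_\alpha(P)=\max_{i\in I}d_\alpha(P,i).
\]
The task is to minimize $f_\alpha(P)$ subject to $|P|=p$. We write $\nu$ for the
minimum.
\end{definition}

An instance is \emph{metric} if $d$ is defined on all pairs of $I\cup J$, is
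symmetric, has $d_{vv}=0$ and satisfies the triangle inequality. Different
locations may have distance zero. All benchmark instances of \citet{gjs} are metric
and have $\alpha=2$.

We use the notation $y(S)=\sum_{j\in S}y_j$, $d_{iA}=\sum_{j\in A}d_{ij}$ and
$a^+=\max\{a,0\}$. The closed and open balls of facilities around a location $v$ are
$B(v,r)=\{j\in J:d_{vj}\le r\}$ and $B^\circ(v,r)=\{j\in J:d_{vj}<r\}$. Finally,
$\Delta_i(t)=\sum_{s=1}^t\delta_s(J,i)$ is the total distance from $i$ to its $t$
nearest facilities, open or not.

\citet{gjs} strengthen the linear programming (LP) relaxations of three
formulations, called (F1), (F3) and (F3-V), by inequalities that are lifted with a
known lower bound $R$. The smallest values of $R$ which the lifted relaxations do
not improve are denoted by $\LB_1$, $\LB_3$ and $\LB_{3V}$. The central result of
their analysis (Theorem~32) is
\begin{equation}\label{eq:gjs}
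\LB_3\le\LB_1=\LB_{3V},
\end{equation}
and we write $\LB$ for the common value on the right. It can be computed in
polynomial time for fixed $\alpha$ (their Theorem~25). By their Theorem~24 and its
proof, $\LB$ is the smallest $R$ for which the system
\begin{subequations}\label{eq:conf}
\begin{align}
y(J)&=p,\quad y\in[0,1]^J,\quad u\ge0,\\
\textstyle\sum_{A}u_{iA}&=1 &&\forall i\in I,\\
\textstyle\sum_{A\ni j}u_{iA}&\le y_j &&\forall i\in I,\ \forall j\in J
\label{eq:conf-link}
\end{align}
\end{subequations}
is feasible, where there is a variable $u_{iA}$ for each $A\subseteq J$ with
$|A|=\alpha$ and $d_{iA}\le R$. In particular $\LB\le\nu$. The bound $\LB_3$ arises
in the same way if \eqref{eq:conf-link} is weakened to $u_{iA}\le y_j$ for $j\in A$.

\subsection{Contribution and outline}

Relation \eqref{eq:gjs} compares the lifted bounds with each other. We strengthen it
to a two-sided comparison with the optimum. To this end we introduce a compact lower
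bound $LB_B$ and prove in Theorem~\ref{thm:main} that every metric instance satisfies
\begin{equation}\label{eq:chain}
LB_B\le\LB_1=\LB_{3V}\le\nu\le c_\alpha\,LB_B,
\qquad
c_\alpha=\begin{cases}
3&\text{if }\alpha\le2,\\
11/3&\text{if }\alpha=3,\\
\min\{4,\,3+\frac{24}{\alpha-1}\}&\text{if }\alpha\ge4.
\end{cases}
\end{equation}
Both $LB_B$ and a solution of value at most $c_\alpha LB_B$ are found in polynomial
time, with $\alpha$ part of the input. No constant below three is possible for any
$\alpha$, either for $\LB$ or, unless P${}={}$NP, for any efficiently computable
bound. So \eqref{eq:chain} is tight for $\alpha=2$ and as $\alpha\to\infty$. For a
given $\alpha\ge3$, we do not determine the exact ratio within $[3,c_\alpha]$.

Section~\ref{sec:compact} introduces $LB_B$. Section~\ref{sec:all} gives a greedy
rounding that yields the constants $3$, $11/3$ and $4$. Section~\ref{sec:large}
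combines it with a matching argument to obtain $3+24/(\alpha-1)$, which is the
better constant from $\alpha=26$ on. Section~\ref{sec:limits} contains the tightness
and hardness results, and shows that $\LB_3$ has no guarantee at all for
$\alpha\ge2$. Section~\ref{sec:conclusions} concludes.

\subsection{Literature review}

\paragraph{The $p$-center problem}
For $\alpha=1$ and metric distances, \citet{hs} give a $3$-approximation, which is
best possible for general $I$ and $J$ unless P${}={}$NP. \citet{elp} show that their
semi-relaxation bound is at least $\nu/3$. By \citet{gs}, who introduced the lifting,
that bound equals $\LB$. Thus the guarantee for $\alpha=1$ is known.

\paragraph{Fault-tolerant variants}
\citet{kps} obtain constant factors when only $\delta_\alpha(P,i)$ is counted. The
closest earlier result for sums is due to \citet{deng}, who minimizes the maximum
over all customers of a norm of their connection distances. His model is more
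general than ours, and his Theorem~6 gives the factor $12+\varepsilon$ for the
\paCP. It uses the bundling of \citet{hhlls}, which loses a factor three on each
unit of a fractional assignment, and the shifting argument of \citet{st}. For the
plain sum, the same two tools can be seen to give the factor six.

\paragraph{Rounding techniques}
We also use the shifting argument. The procedure in Lemma~\ref{lem:greedy} is the
expanding approvals rule from proportional clustering \citep{almv,kp}, with LP values
in the role of voters. Charging a customer half a unit of nearby LP weight goes back
to \citet{cgts}, and edge covers were used for the Euclidean supplier problem by
\citet{nss}. Our additions are the accounting in Proposition~\ref{prop:four} and the
treatment of isolated customers in Section~\ref{sec:large}.

\section{A compact lower bound}\label{sec:compact}

In this section, we extract from \eqref{eq:conf} the few inequalities that our
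rounding needs. Let $Y(R)$ be the set of all $y\in[0,1]^J$ with $y(J)=p$ for which
there is an $x$ such that
\begin{subequations}
\begin{align}
&0\le x_{ij}\le y_j\ \ \forall j\in J,\qquad \sum_{j\in J}x_{ij}=\alpha,\qquad
\sum_{j\in J}d_{ij}x_{ij}\le R &&\forall i\in I,\label{eq:f1}\\
&y\left(B\left(i,\frac{R-\Delta_i(t-1)}{\alpha-t+1}\right)\right)\ge t
&&\forall i\in I,\ \forall t\in\{1,\dots,\alpha\}.\label{eq:ball}
\end{align}
\end{subequations}
Constraints \eqref{eq:f1} are those of the LP-relaxation of (F1) with objective value
$R$. We call \eqref{eq:ball} the \emph{ball inequalities} and define
$LB_B=\min\{R:Y(R)\ne\emptyset\}$.

\begin{proposition}\label{prop:compact}
We have $LB_B\le\LB$. The value $LB_B$ and a point of $Y(LB_B)$ can be computed in
polynomial time, even if $\alpha$ is part of the input.
\end{proposition}

\begin{proof}
Let $(u,y)$ satisfy \eqref{eq:conf}. Then $x_{ij}=\sum_{A\ni j}u_{iA}$ satisfies
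\eqref{eq:f1}. If $|A|=\alpha$ and $d_{iA}\le R$, then
$\Delta_i(t-1)+(\alpha-t+1)\delta_t(A,i)\le R$, so at least $t$ elements of $A$ lie in
the ball in \eqref{eq:ball}. Averaging with the weights $u_{iA}$ gives
\eqref{eq:ball}. Hence $y\in Y(R)$.

The balls in \eqref{eq:ball} grow with $R$, and they change only at the at most
$nm\alpha$ values $\Delta_i(t-1)+(\alpha-t+1)d_{ij}$. For each such value $R_0$, solve
the LP that minimizes $R\ge R_0$ subject to the constraints defining $Y(R)$, with the
balls fixed to those of $R_0$. Every solution of such an LP has $y\in Y(R)$.
Conversely, any $y\in Y(R)$ gives a solution of the LP for the largest $R_0\le R$,
which exists because the balls are non-empty. So $LB_B$ is the smallest of these LP
optima.
\end{proof}

Now fix $y\in Y(R)$, and regard $y_j$ as the \emph{weight} of facility $j$. For
$i\in I$ and $0<s\le\alpha$, let
\[
\rho_i(s)=\min\{r:y(B(i,r))\ge s\}.
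\]
Sort the facilities by distance from $i$, and assign to them consecutive subintervals
of $[0,p]$ of lengths $y_j$. For $0\le a<b\le\alpha$, let $x_i[a,b]\in\mathbb R^J$ be
the vector whose $j$-th entry is the length of the part of $[a,b]$ assigned to $j$.
This vector is at most $y$, has total weight $b-a$ and is supported in
$B(i,\rho_i(b))$. Moreover,
$\sum_j\varphi(d_{ij})\,x_i[a,b]_j=\int_a^b\varphi(\rho_i(s))\,ds$ for every function
$\varphi$.

For all $i\in I$ and $t\in\{1,\dots,\alpha\}$, we have
\begin{gather}
\sum_{s=1}^{\alpha-1}\rho_i(s)\le\int_0^\alpha\rho_i(s)\,ds\le R,\label{eq:avg}\\
\Delta_i(t-1)+(\alpha-t+1)\rho_i(t)\le R,\label{eq:rad}\\
\delta_t(J,i)\le\rho_i(s)\qquad\text{for }t-1<s\le\alpha.\label{eq:count}
\end{gather}
Here \eqref{eq:avg} holds because $\rho_i$ is non-decreasing and $x_i[0,\alpha]$ is a
cheapest fractional assignment of $i$. Inequality \eqref{eq:rad} restates
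\eqref{eq:ball}, and \eqref{eq:count} follows from $y\le1$. Note that \eqref{eq:avg}
and \eqref{eq:count} imply $\Delta_i(\alpha)\le R$.

\section{Rounding for arbitrary $\alpha$}\label{sec:all}

In this section and the next, the instance is metric. We construct sets of at most $p$
facilities, which suffices because opening more facilities never increases $f_\alpha$.
We start with a greedy procedure that may be run after some facilities are already open.

\begin{lemma}\label{lem:greedy}
Given $P_0\subseteq J$ and $w\in\mathbb Q_{\ge0}^J$, one can find in polynomial time a
set $P_1\subseteq J\setminus P_0$ with $|P_1|\le w(J)$ such that
\[
|P_1\cap B(i,2r+d_{if})|\ge\lfloor w(B(i,r))\rfloor
\qquad\forall i\in I,\ \forall r\ge0,\ \forall f\in J\setminus(P_0\cup P_1).
\]
\end{lemma}

\begin{proof}
Start with $P_0$ open. Repeat the following step as long as some facility is closed
and the total remaining weight is at least one. Among all balls that are centered at a
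closed facility and contain remaining weight at least one, choose one of smallest
radius. Open its center and delete exactly one unit of weight from the ball. Let $P_1$
consist of the facilities opened in this way. Clearly $|P_1|\le w(J)$.

Fix $i$, $r$ and $f$. As long as $B(i,r)$ has remaining weight at least one, the ball
$B(f,r+d_{if})$ is a candidate. During this period the procedure does not stop, and it
chooses radii of at most $r+d_{if}$. Every step of this period that deletes weight from
$B(i,r)$ therefore opens a facility within distance $2r+d_{if}$ of $i$. At least
$\lfloor w(B(i,r))\rfloor$ such steps occur before the period ends.
\end{proof}

The point of the term $d_{if}$ is that a very close facility helps a customer in either
case. If it is open, the customer uses it. If it is closed, it improves the estimate
for all the other connections of this customer.

\begin{proposition}\label{prop:four}
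Given $y\in Y(R)$, one can find in polynomial time a set $P$ with $|P|\le p$ and
\[
f_\alpha(P)\le\max\{3,\min\{4,2H_\alpha\}\}\,R,
\qquad\text{where }H_\alpha=1+\tfrac12+\dots+\tfrac1\alpha .
\]
\end{proposition}

\begin{proof}
Let $P$ be the set obtained from Lemma~\ref{lem:greedy} with $P_0=\emptyset$ and $w=y$.
Fix $i\in I$ and sort the facilities by distance from $i$. As $|P|\le p<m$, there is a
first closed facility $f$. Let $q+1$ be its position, and let $\delta=d_{if}$. If
$q\ge\alpha$, then $d_\alpha(P,i)=\Delta_i(\alpha)\le R$. So let $q<\alpha$ and put
\[
\sigma=R-\Delta_i(q)-(\alpha-q)\delta,\qquad
E=\sum_{t=q+1}^{\alpha}(\rho_i(t)-\delta).
\]
We have $R\ge\sigma\ge R-\Delta_i(\alpha)\ge0$. The first $q$ facilities are open, and
Lemma~\ref{lem:greedy} gives $\delta_t(P,i)\le2\rho_i(t)+\delta$ for all $t\le\alpha$.
Hence
\begin{equation}\label{eq:split}
d_\alpha(P,i)\le\Delta_i(q)+3(\alpha-q)\delta+2E\le3(R-\sigma)+2E.
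\end{equation}

For $t>q$ we have $\Delta_i(t-1)\ge\Delta_i(q)+(t-1-q)\delta$. Thus \eqref{eq:rad} yields
$\rho_i(t)-\delta\le\sigma/(\alpha-t+1)$. In particular, $E\le H_\alpha\sigma$ and
$\rho_i(\alpha)-\delta\le\sigma$. Furthermore, \eqref{eq:count} shows that
$\int_0^q\rho_i(s)\,ds\ge\Delta_i(q)$ and that $\rho_i(s)\ge\delta$ for $s>q$. With
\eqref{eq:avg} we get
\[
\sum_{t=q+1}^{\alpha-1}(\rho_i(t)-\delta)\le\int_q^\alpha(\rho_i(s)-\delta)\,ds\le\sigma,
\]
and so $E\le2\sigma$. Inserting $E\le\min\{2,H_\alpha\}\sigma$ into \eqref{eq:split}
proves the claim.
\end{proof}

\section{Rounding for large $\alpha$}\label{sec:large}

In this section, we bring the factor down to $3+24/(\alpha-1)$. Let $\alpha\ge2$, $R>0$
and $y\in Y(R)$. We scale the distances so that
\[
R=\alpha-1,
\]
and aim for a solution of value at most $3R+24$.

By \eqref{eq:avg}, we can afford to lose a factor three on the first $\alpha-1$
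connections. The difficulty lies with customers whose last connection is long.
Section~\ref{sec:leaders} shows that they form small, well-separated groups.
Section~\ref{sec:matching} opens facilities for one leader of each group, and
Section~\ref{sec:analysis} completes and analyzes the solution.

\subsection{Isolated customers}\label{sec:leaders}

We state the next lemma for general weights, as we apply it both to $y$ and to the
rounded solution.

\begin{lemma}\label{lem:gap}
Let $i,k\in I$ and $D=d_{ik}$. Let $x,x',w\in\mathbb R^J$ satisfy $0\le x,x'\le w$,
$x(J)=x'(J)=a>0$, $\sum_jd_{kj}x_j\le C$ and $\sum_jd_{ij}x'_j\le C$. Suppose that $x$
is supported in $B(k,r)$ and agrees with $w$ on $B^\circ(k,r)$. Then
\begin{enumerate}
\item $\min\{D,r-D\}\le2C/a$, and
\item $aD+2\sum_jx_j(d_{kj}-D)^+\le2C$ if $2D\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\theta=r-D\ge0$. On $B^\circ(i,\theta)\subseteq B^\circ(k,r)$ we have
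$x'\le w=x$. Therefore
\[
\sum_jx_j\min\{d_{ij},\theta\}=a\theta-\sum_jx_j(\theta-d_{ij})^+
\le a\theta-\sum_jx'_j(\theta-d_{ij})^+=\sum_jx'_j\min\{d_{ij},\theta\}\le C,
\]
and hence $\sum_jx_j\bigl(d_{kj}+\min\{d_{ij},\theta\}\bigr)\le2C$. By the triangle
inequality, each bracket is at least $\min\{D,\theta\}$, which gives the first statement.
If $2D\le r$, then $|d_{kj}-D|\le\min\{d_{ij},\theta\}$ whenever $x_j>0$. For these $j$
the bracket is at least $d_{kj}+|d_{kj}-D|=D+2(d_{kj}-D)^+$, which gives the second
statement.
\end{proof}

Take $w=y$, $x=x_k[0,\alpha]$, $x'=x_i[0,\alpha]$, $C=R$ and $r=\rho_k(\alpha)$. Since
$2R/\alpha<2$, all $i,k\in I$ satisfy
\begin{gather}
d_{ik}\le2\quad\text{or}\quad d_{ik}\ge\rho_k(\alpha)-2,\label{eq:dichotomy}\\
\alpha\,d_{ik}+2\int_0^\alpha(\rho_k(s)-2)^+\,ds\le2R
\qquad\text{if }d_{ik}\le2\text{ and }\rho_k(\alpha)\ge4.\label{eq:pair}
\end{gather}

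\begin{definition}
A customer $k$ is \emph{isolated} if $\rho_k(\alpha)>8$ and no customer $i$ has
$2<d_{ik}<16$. Fix an inclusion-wise maximal set $K$ of isolated customers with pairwise
distances greater than two, and call its elements \emph{leaders}. A customer outside $K$
is a \emph{follower} if it is within distance two of a leader, and \emph{regular}
otherwise.
\end{definition}

By maximality of $K$, a regular customer $i$ is not isolated. If $\rho_i(\alpha)>8$, there
is thus a customer $i'$ with $2<d_{ii'}<16$, and \eqref{eq:dichotomy} gives
$d_{ii'}\ge\rho_i(\alpha)-2$. Consequently, for every regular $i$,
\begin{equation}\label{eq:regular}
\rho_i(\alpha)<18,\qquad\text{and if }\rho_i(\alpha)>8\text{, then }6<d_{ii'}<16
\text{ for some }i'\in I.
\end{equation}

For a leader $k$, let $L_k$ be the distance to the nearest other customer that is a leader
or regular, with $L_k=\infty$ if there is none. Then $L_k\ge16$, and the \emph{territories}
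$T_k=B^\circ(k,L_k/2)$ are pairwise disjoint. Put
\[
t_k=\min\{\alpha,\lfloor y(T_k)\rfloor\},\qquad
q_k=\max\{s\in\{1,\dots,\alpha\}:\rho_k(s)\le4\}.
\]
We have $\rho_k(1)<1$ by \eqref{eq:rad}, as well as $B(k,4)\subseteq T_k$ and
$\rho_k(\alpha)>8$. So $1\le q_k\le\min\{t_k,\alpha-1\}$. Moreover, $\rho_k(t_k)<L_k/2$.
If $t_k<\alpha$, then $L_k$ is finite, and the definition of $t_k$ and \eqref{eq:rad} give
\begin{equation}\label{eq:deficit}
\rho_k(t_k+1)\ge L_k/2,\qquad \Delta_k(t_k)+(\alpha-t_k)L_k/2\le R.
\end{equation}

We call a leader $k$ \emph{critical} if
\begin{equation}\label{eq:critical}
t_k=\alpha-1\quad\text{and}\quad
L_k-\rho_k(\alpha)>\max\{18,\rho_k(\alpha-\tfrac12)\}.
\end{equation}
Let $a_k=\alpha$ if $k$ is critical, and $a_k=t_k$ otherwise. We reserve for the leaders
the weight
\[
\bar y=\max_{k\in K}x_k[0,a_k]\le y,
\]
where the maximum is taken entrywise and is zero if $K=\emptyset$.

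\subsection{Opening facilities for the leaders}\label{sec:matching}

Each leader $k$ is to receive $a_k$ facilities with no loss in distance. The territory of
a critical leader cannot pay for all of them, so some facilities have to be shared. The
following lemma shows that a maximum matching provides enough sharing.

\begin{lemma}\label{lem:matching}
One can find in polynomial time sets $A_k\subseteq J$ with $|A_k|=a_k$ for $k\in K$ such
that
\begin{enumerate}
\item $\delta_s(A_k,k)\le\rho_k(s)$ for all $s\le a_k$,
\item $\delta_s(A_k,k)=\delta_s(J,k)$ for all $s\le q_k$, and
\item $|\bigcup_{k\in K}A_k|\le\bar y(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the graph $G$ on $V=\{(k,s):k\in K,\ s\in\{1,\dots,a_k\}\}$, where the vertex
$(k,s)$ carries the vector $x_k[s-1,s]$. Two vertices are adjacent if they belong to
different leaders and the supports of their vectors intersect. Call $(k,s)$ \emph{inner}
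if $s\le t_k$, and \emph{outer} otherwise. Each critical leader $k$ has one outer vertex,
namely $(k,\alpha)$, and the other leaders have none.

The support of an inner vertex $(k,s)$ lies in $T_k$, so no two inner vertices are
adjacent. By \eqref{eq:critical}, the support of an outer vertex $(k,\alpha)$ has distance
more than $18$ from every other leader and from every regular customer. In particular, the
vertices $(k,s)$ with $s\le q_k$ have no neighbors.

Let $M$ be a maximum matching of $G$. We first show that
\begin{equation}\label{eq:cover}
|V|-|M|\le\bar y(J).
\end{equation}
By the Tutte--Berge formula \citep[Theorem~24.1]{schrijver}, there is a set $S\subseteq V$
with $|M|=|S|+\sum_Q\lfloor|Q|/2\rfloor$, where $Q$ runs through the components of $G-S$.
Thus $|V|-|M|=\sum_Q\lceil|Q|/2\rceil\le\sum_Q(|Q|+1)/2$. Define
\[
y^Q=\max_{k\in K}\ \sum_{s:(k,s)\in Q}x_k[s-1,s].
\]
Consider the vertices of $G-S$ whose support contains a given facility $j$. Either they all
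belong to one leader, or they induce a complete multipartite graph with at least two parts
and hence lie in one component. In both cases $\sum_Qy^Q_j\le\bar y_j$. For \eqref{eq:cover}
it therefore suffices to prove $y^Q(J)\ge(|Q|+1)/2$.

For a critical leader $k$, the vector $h^k=x_k[\alpha-1,\alpha-\frac12]$ has weight $\frac12$.
By \eqref{eq:critical}, it is supported in $B^\circ(k,L_k-\rho_k(\alpha))$, which is
contained in $T_k$ by \eqref{eq:deficit}. Counting only weight in the territory of the
respective leader, each inner vertex of $Q$ thus contributes $1$ to $y^Q(J)$, and each outer
vertex contributes at least $\frac12$. This is enough if $Q$ has an inner vertex.

Otherwise, choose $(k_0,\alpha)\in Q$ with $\rho_{k_0}(\alpha)$ smallest. For any other
$(k,\alpha)\in Q$, the support of $x_{k_0}[\alpha-1,\alpha]$ has distance at least
\[
d_{kk_0}-\rho_{k_0}(\alpha)\ge L_k-\rho_k(\alpha)
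\]
from $k$, so it is disjoint from the support of $h^k$. Hence $y^Q(J)\ge1+(|Q|-1)/2$. This
proves \eqref{eq:cover}.

Next, we construct the sets. Label each edge of $M$ with a facility that lies in the supports
of both of its ends. For each leader $k$, start with $A_k=\emptyset$ and consider
$s=1,\dots,a_k$ in turn. If $(k,s)$ is matched and the label of its edge is not yet in $A_k$,
add this label. Otherwise add a facility of $J\setminus A_k$ nearest to $k$. In both cases the
new facility lies in $B(k,\rho_k(s))$, in the second case by \eqref{eq:count}. This gives the
first statement. The second holds because the vertices with $s\le q_k$ are unmatched.

Finally, let $j$ be the label of exactly $e\ge1$ edges of $M$. Then $j\in A_k$ for the leader
$k$ of each of their $2e$ ends, and we claim that there are at least $e+1$ such leaders. This is
clear if all ends are outer. If some end is an inner vertex of a leader $k_0$, then
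$j\in T_{k_0}$. Each of the $e$ edges has an end whose leader is not $k_0$. These $e$ ends are
outer, because territories are disjoint, and so they have different leaders. This proves the
claim. It follows that $|\bigcup_kA_k|\le\sum_ka_k-|M|=|V|-|M|$, and \eqref{eq:cover} gives the
third statement.
\end{proof}

\subsection{Analysis of the rounded solution}\label{sec:analysis}

We apply Lemma~\ref{lem:greedy} with $P_0=\bigcup_kA_k$ and $w=y-\bar y$, and set
$P=P_0\cup P_1$. Then $|P|\le y(J)=p$. Note that $P_0$ has at least $t_k$ elements in $T_k$,
because $\delta_{t_k}(A_k,k)\le\rho_k(t_k)<L_k/2$.

\begin{lemma}\label{lem:three}
If $i$ is regular or a leader, then $\delta_t(P,i)\le3\rho_i(t)$ for all $t\le\alpha$. If $k$ is
a leader with $t_k<\alpha$, then $\delta_\alpha(P,k)\le L_k+4$.
\end{lemma}

\begin{proof}
First let $i$ be regular and $r=\rho_i(t)$. If $B(i,r)\subseteq P$, we are done by
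\eqref{eq:count}, so let $f\in B(i,r)\setminus P$. Let $K'$ be the set of leaders whose territory
meets $B(i,r)$, and put $\tau=\sum_{k\in K'}t_k$. For $k\in K'$ we have
$L_k\le d_{ik}<r+L_k/2$. Hence $L_k<2r$ and $T_k\subseteq B(i,3r)$. So $P_0$ has at least $\tau$
elements in $B(i,3r)$.

As $r<18$ by \eqref{eq:regular}, the vectors of the outer vertices vanish on $B(i,r)$. Therefore
$\bar y(B(i,r))\le\tau$ and $w(B(i,r))\ge t-\tau$. By Lemma~\ref{lem:greedy}, the set $P_1$
contributes at least $t-\tau$ further facilities to $B(i,3r)$. This proves the claim for regular
customers.

Now let $k$ be a leader. For $t\le t_k$, the claim follows from Lemma~\ref{lem:matching}. So
suppose that $g=\alpha-t_k\ge1$. Then $g\le R/8$ by \eqref{eq:deficit}. Let $k'$ be a leader or
regular customer at distance $L_k$ from $k$. By \eqref{eq:rad},
\[
\rho_{k'}(g)\le\frac{R}{\alpha-g+1}\le\frac87 .
\]
It follows that $P$ has at least $g$ elements in $B(k',4)$. For regular $k'$ this is the first
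part of the proof, and for a leader $k'$ it follows from $g\le q_{k'}$ and
Lemma~\ref{lem:matching}. These facilities are outside $T_k$, because $L_k-4\ge L_k/2$. Together
with the $t_k$ open facilities in $T_k$, they show $\delta_\alpha(P,k)\le L_k+4$. For $t>t_k$,
this and \eqref{eq:deficit} also give $\delta_t(P,k)\le L_k+4\le3L_k/2\le3\rho_k(t)$.
\end{proof}

The next two lemmata bound the cost of every customer.

\begin{lemma}\label{lem:regular}
If $i$ is regular, then $d_\alpha(P,i)\le3R+24$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:three} and \eqref{eq:avg}, the $\alpha-1$ nearest open facilities of a leader
or regular customer have total distance at most $3R$. It remains to show that
$\Lambda=\delta_\alpha(P,i)$ is at most $24$. If $\rho_i(\alpha)\le8$, this follows from
Lemma~\ref{lem:three}.

Otherwise take $i'$ as in \eqref{eq:regular}. If $i'$ is a follower, replace it by its leader,
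whose distance from $i$ lies in $[16,18)$. Now $i'$ is a leader or regular, and
$6<d_{ii'}<18$. We apply Lemma~\ref{lem:gap} with $(i,i')$ in the role of $(k,i)$. As weights
we take the incidence vector of $P$, and as $x$ and $x'$ the incidence vectors of $\alpha-1$
nearest open facilities of $i$ and of $i'$. The assumptions hold with $a=\alpha-1$, $C=3R$ and
$r=\Lambda$. We obtain $\min\{d_{ii'},\Lambda-d_{ii'}\}\le6$, and hence
$\Lambda\le d_{ii'}+6<24$.
\end{proof}

\begin{lemma}\label{lem:follower}
If $i$ is a leader or a follower, then $d_\alpha(P,i)\le3R+24$.
\end{lemma}

\begin{proof}
Let $k$ be a leader with $d_{ik}\le2$. We drop the index $k$ from $\rho_k$, $\Delta_k$, $L_k$,
$q_k$ and $t_k$. Put $W_s=2\int_s^{s+1}(\rho(v)-2)^+\,dv$ and $W=\sum_{s=0}^{\alpha-1}W_s$. By the
triangle inequality and \eqref{eq:pair},
\[
d_\alpha(P,i)\le\alpha\,d_{ik}+d_\alpha(P,k)\le2R-W+d_\alpha(P,k).
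\]
So it suffices to prove $d_\alpha(P,k)\le R+W+24$. By the definition of $q$,
\begin{equation}\label{eq:pay}
W_s\ge2\rho(s)-4\ge\rho(s)\qquad\text{for }s\in\{q+1,\dots,\alpha-1\}.
\end{equation}
Moreover, $q\le\alpha-1$ and \eqref{eq:rad} give $\Delta(q)\le R-\rho(\alpha)$. We distinguish
three cases.

\emph{Case 1: $a_k=\alpha$.} Lemma~\ref{lem:matching} and \eqref{eq:pay} give
\[
d_\alpha(P,k)\le\Delta(q)+\sum_{s=q+1}^{\alpha-1}\rho(s)+\rho(\alpha)\le R+W.
\]

\emph{Case 2: $a_k=\alpha-1$.} Here $t=\alpha-1$ and $k$ is not critical. By
Lemmata~\ref{lem:matching} and~\ref{lem:three},
\[
d_\alpha(P,k)\le\Delta(q)+\sum_{s=q+1}^{\alpha-1}\rho(s)+L+4
\le R+\sum_{s=q+1}^{\alpha-1}\rho(s)+(L-\rho(\alpha))+4 .
\]
If $L-\rho(\alpha)\le18$, this is at most $R+W+22$. Otherwise
$L-\rho(\alpha)\le\rho(\alpha-\frac12)$, as \eqref{eq:critical} fails. We then use \eqref{eq:pay}
for $s\le\alpha-2$ together with $W_{\alpha-1}\ge\rho(\alpha-1)+\rho(\alpha-\frac12)-4$, and obtain
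the bound $R+W+8$.

\emph{Case 3: $a_k\le\alpha-2$.} Let $g=\alpha-t\ge2$ and $\ell=L/2\ge8$. By \eqref{eq:deficit}, we
have $\Delta(q)\le R-g\ell$, and $W_s\ge2\ell-4$ for the $g-1$ indices $s\in\{t+1,\dots,\alpha-1\}$.
Lemmata~\ref{lem:matching} and~\ref{lem:three}, and \eqref{eq:pay} for $s\le t$, yield
\begin{align*}
d_\alpha(P,k)&\le\Delta(q)+\sum_{s=q+1}^{t}\rho(s)+g(2\ell+4)\\
&\le R+W+g(\ell+4)-(g-1)(2\ell-4)\\
&=R+W+12-(g-2)(\ell-8)\le R+W+12.\qedhere
\end{align*}
\end{proof}

We can now put the pieces together and state our main result.

\begin{theorem}\label{thm:main}
Let $c_1=c_2=3$, $c_3=11/3$ and $c_\alpha=\min\{4,3+24/(\alpha-1)\}$ for $\alpha\ge4$. Every metric
instance of the \paCP{} satisfies
\[
LB_B\le\LB_1=\LB_{3V}\le\nu\le c_\alpha\,LB_B .
\]
The bound $LB_B$ and a feasible solution $P$ with $f_\alpha(P)\le c_\alpha LB_B$ can be computed in
polynomial time, even if $\alpha$ is part of the input.
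\end{theorem}

\begin{proof}
The equality is \eqref{eq:gjs}, and an optimal solution satisfies \eqref{eq:conf} for $R=\nu$.
Proposition~\ref{prop:compact} gives the first inequality, and provides $R=LB_B$ and $y\in Y(R)$.
Proposition~\ref{prop:four} rounds $y$ with the factor $3$ for $\alpha\le2$, the factor $11/3$ for
$\alpha=3$ and the factor $4$ for $\alpha\ge4$. This also settles the case $R=0$. If $R>0$ and
$\alpha\ge2$, Lemmata~\ref{lem:regular} and~\ref{lem:follower} give, after undoing the scaling, a second
solution of value at most $(3+24/(\alpha-1))R$. We take the better solution and fill it up to $p$
facilities.
\end{proof}

\section{Limits of the lower bounds}\label{sec:limits}

In this section, we examine which parts of Theorem~\ref{thm:main} could be strengthened. We begin with
the constant.

\begin{example}\label{ex:three}
Let $m=4\alpha$ and $p=2\alpha$, and let $I$ consist of all subsets of $J$ of size $2\alpha$. Put
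$d_{ij}=1$ if $j\in i$ and $d_{ij}=3$ otherwise. Two different customers, and two different facilities,
have distance two. This instance is metric. Let $y_j=\frac12$ for all $j$, split each $i\in I$ into two
sets of size $\alpha$, and put $u_{iA}=\frac12$ on both. This solves \eqref{eq:conf} for $R=\alpha$. As
all $d_{ij}\ge1$, we get $\LB=\alpha$. On the other hand, every feasible solution $P$ has cost $3\alpha$
for the customer $J\setminus P$. Thus $\nu=3\LB$ for every $\alpha$.
\end{example}

The usual reduction from set cover shows that no other tractable bound can do better.

\begin{proposition}\label{prop:hard3}
Fix $\alpha\ge1$ and $1\le c<3$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes a
number $LB$ with $LB\le\nu\le c\,LB$, or a feasible solution of value at most $c\,\nu$, for all metric
instances.
\end{proposition}

\begin{proof}
For every constant $\alpha$, it is NP-hard to distinguish set cover instances that have a cover with
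$\kappa$ sets from those that have no cover with at most $\alpha\kappa$ sets, where $\kappa$ is part of the
input \citep{bglr}. We may assume that there are more than $\kappa$ sets. Take the elements as customers
and $\alpha$ copies of each set as facilities, and let $p=\alpha\kappa$. An element has distance one to the
copies of the sets containing it, and distance three to all other facilities. The remaining distances
between different locations are two. In the first case $\nu=\alpha$. In the second case, every solution
leaves some element without an open facility at distance one, so $\nu=3\alpha$. Either algorithm would
distinguish the two cases.
\end{proof}

Next, we show that neither the unlifted relaxation nor the third bound in \eqref{eq:gjs} has a constant
guarantee. \citet{gjs} observed $\LB_3<\LB_{3V}$ in computations. In fact, $\LB_3$ can be zero while
$\LB_{3V}=\nu>0$.

\begin{example}
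Let $\alpha\ge2$. Take $N\ge2$ sites at mutual distance one, place $\alpha+1$ locations of $I=J$ at each
site, and let $p=N\alpha-1$. Some site receives at most $\alpha-1$ open facilities, and an even distribution
shows $\nu=1$. For $R<1$, the ball inequalities with $t=\alpha$ require weight $\alpha$ at every site, so
$LB_B=\LB=1$.

Now put $y_j=p/m$ for all $j$. Every site has weight $\alpha-1/N$, so the LP-relaxation of (F1) has value at
most $1/N$. Moreover, $y_j\ge1/(\alpha+1)$. Putting $u_{iA}=1/(\alpha+1)$ on the $\alpha+1$ subsets of size
$\alpha$ at the site of $i$ therefore shows $\LB_3=0$.
\end{example}

Finally, the restriction to fixed $\alpha$ in Theorem~25 of \citet{gjs} cannot be dropped unless
P${}={}$NP, which is why we work with $LB_B$. The next statement is related to the NP-completeness of the
membership problem for the knapsack polytope \citep{cz}.

\begin{proposition}
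If $\alpha$ is part of the input, computing $\LB$ is NP-hard, even for two customers and locations on a line.
\end{proposition}

\begin{proof}
Let $b_1,\dots,b_\alpha$ be positive integers with sum $2\beta$. Deciding whether some of them sum to $\beta$ is
the NP-complete partition problem. Add $\alpha$ zeros $b_{\alpha+1},\dots,b_{2\alpha}$, and put
$v_j=\alpha b_j-\beta$. Then the answer is yes if and only if $v(A)=0$ for some set $A$ of exactly $\alpha$
indices.

Place facility $j$ at $v_j$ and two customers at $\pm N$, where $N=\max_j|v_j|$, and let $p=\alpha$. The total
distances from the two customers to a set $A$ of size $\alpha$ are $\alpha N\mp v(A)$. If $v(A)=0$ for some such
$A$, then $\LB\le\nu\le\alpha N$.

Conversely, let $\LB\le\alpha N$, so that \eqref{eq:conf} is feasible for $R=\alpha N$. As $p=\alpha$, all
constraints \eqref{eq:conf-link} are tight. Hence $\sum_Au_{iA}v(A)=\sum_jv_jy_j$ for both customers $i$. One of
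them uses only sets with $v(A)\ge0$, and the other only sets with $v(A)\le0$. So the common value is zero, and
every set with $u_{iA}>0$ has $v(A)=0$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For metric instances of the \paCP, the best lifted bound of \citet{gjs} is always within a factor four of the
optimum. Its worst-case ratio is exactly three for the $p$-second-center problem and tends to three as $\alpha$
grows. The same holds for the best approximation factor achievable in polynomial time, unless P${}={}$NP. To
obtain these guarantees, it is enough to add $n\alpha$ ball inequalities to the LP-relaxation of (F1).

Several questions remain open. The most immediate one is whether $\nu\le3\LB$ holds for every $\alpha$. In
addition, Example~\ref{ex:three} and Proposition~\ref{prop:hard3} use $I\ne J$, so smaller constants may be
possible if $I=J$. It would also be useful to test the ball inequalities in a branch-and-cut algorithm, since
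they can be separated without solving an LP.

\end{document}
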